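# How Many Modalities Do Deep Structural Equations Need? Bounds For Gaussian Proxies With Piecewise Linear Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep multi-modal structural equations estimate causal effects from conditionally independent proxies of a latent confounder. Deshpande et al. prove that three full-rank proxies suffice in a linear model with additive noise. Their general model also lets the covariance of each proxy depend on the confounder. We study how many modalities are needed in that case, for Gaussian modalities with piecewise linear, jointly injective decoders, priors with all exponential moments, and unrestricted treatment and outcome equations with overlap.

If every mean has full rank, three modalities identify all conditional effects, and two do not. If only the mean and covariance together have full rank, no fixed number is enough: for a confounder of dimension $p$, the worst-case number lies between $\sqrt{2p}-O(1)$ and $2\sqrt{2p}+O(1)$. For linear decoders whose covariance maps have full rank, it is $\sqrt{2p}+O(1)$. We determine it to within two, and exactly when the decoders are known. In our counterexamples the average effect ranges over the whole interior of the interval that is available with no proxies at all.

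## 1 Introduction

Suppose that we want the effect of a drug on recovery, and that an unrecorded state of health influences both. Each patient comes with several sensor recordings. Illness can shift the average of a recording. It can also change how the channels fluctuate together, and for some signals this is where most of the information lies. How many recordings do we need in order to remove the confounding?

The deep multi-modal structural equations (DMSEs) of Deshpande et al. [5] are built for such data. A neural decoder maps the confounder to the mean and covariance of each modality. The authors prove that causal effects are recovered if the joint law of the latent and observed variables is recovered. They also prove identification from observed data in a linear model with three proxies, each of rank $\dim(z)$. Their results leave open whether three full-rank proxies remain enough for the decoders that the model allows.

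We show that the answer depends on where the rank comes from. Rank in the means keeps the number at three, even for unknown ReLU decoders with unknown, varying covariances. Rank in the covariances is much weaker, and the number can grow as the square root of the latent dimension.

**Contributions.** Our results concern Gaussian modalities under the assumptions of Section 3.

1. For piecewise linear decoders, if every $r$ modalities pass an explicit rank test, then $2r+1$ modalities identify causal effects and $2r$ do not (Theorem 1).
2. For linear decoders with full-rank covariance maps, the worst-case number of modalities is $\sqrt{2p}+O(1)$, whatever their sizes (Theorem 2).
3. For piecewise linear decoders of full rank, it is $\Theta(\sqrt p)$. It drops to at most five for diagonal covariances (Corollary 3).

## 2 Background

**Notation.** We observe modalities $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^{d_j}$, a binary treatment $t$, and a real outcome $y$. The confounder $z$ lies in a set $\mathcal Z\subseteq\mathbb R^p$. For $\mathcal M\subseteq\{1,\dots,m\}$ let
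$$\mathrm{ITE}(x,\mathcal M)=\mathbb E[y\mid x_{\mathcal M},\mathrm{do}(t=1)]-\mathbb E[y\mid x_{\mathcal M},\mathrm{do}(t=0)].$$
The average treatment effect (ATE) is the case $\mathcal M=\emptyset$.

**Structural Equations.** A DMSE with Gaussian modalities has the form
$$x_j\sim\mathcal N(\mu_j(z),\Sigma_j(z)),\qquad t\sim\mathrm{Ber}(\pi(z)),\qquad y\sim p_y(\cdot\mid z,t),\tag{1}$$
where $x_1,\dots,x_m$ and $(t,y)$ are independent given $z$.

**Decoders as Polynomials.** Let $\Theta$ be the vector space of polynomials
$$\theta(s)=\sum_{j=1}^m\Big(\mu_j^\top s_j+\tfrac12s_j^\top\Sigma_js_j\Big),\qquad s=(s_1,\dots,s_m),$$
with each $\Sigma_j$ symmetric. The gradient $\nabla\theta(s)$ has blocks $\mu_j+\Sigma_js_j$. For a set $A$ of modalities, $\theta_A\in\Theta_A$ denotes the sum over $j\in A$. The decoders together form a map $z\mapsto\theta_z\in\Theta$, and $\mathbb E[e^{s^\top x}\mid z]=e^{\theta_z(s)}$.

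## 3 Identification With Latent-Dependent Noise

### 3.1 Task Definition

We assume throughout that:

1. $\mathbb E\,e^{c\|z\|}<\infty$ for all $c$. This covers Gaussian and bounded priors.
2. $0<\pi(z)<1$, and $y$ is integrable under both interventions.
3. The joint decoder $z\mapsto\theta_z$ is injective.
4. The model is *piecewise linear*: $\mathcal Z$ is a finite disjoint union of Borel *cells*, and $z\mapsto\theta_z$ is affine on each.

The last assumption covers ReLU networks that output the entries of $\mu_j$ and $\Sigma_j$. A model with one cell is *linear*. These terms refer only to the decoders. The functions $\pi$ and $p_y$ have no parametric form.

For a cell, let $V$ be the linear space parallel to its affine hull, and let $\dot\mu_j,\dot\Sigma_j$ be the linear parts of the decoders on $V$. Modality $j$ has

- *full rank* if $v\mapsto(\dot\mu_j(v),\dot\Sigma_j(v))$ is injective for every cell;
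- *full mean rank* if $v\mapsto\dot\mu_j(v)$ is injective for every cell;
- *full covariance rank* if $v\mapsto\dot\Sigma_j(v)$ is injective for every cell.

A set $A$ of modalities is *regular* if, for every cell, there is an $s_A$ for which
$$v\longmapsto\big(\dot\mu_j(v)+\dot\Sigma_j(v)s_j\big)_{j\in A}\tag{2}$$
is injective. The same then holds for generic $s_A$, meaning outside a proper algebraic subset.

We say that $m$ modalities *identify causal effects* in a class if any two $m$-modality models of the class with the same law of $(x,t,y)$ have the same $\mathrm{ITE}(\cdot,\mathcal M)$, almost surely, for every $\mathcal M$. The dimensions $d_j$ are arbitrary. Unless we say otherwise, the two models may have different priors, cells and decoders.

### 3.2 Reduction to Mixing Measures

For a Borel set $C$, define the measure $\nu_C(\cdot)=\mathbb P(\theta_z\in\cdot\,,\ (t,y)\in C)$ on $\Theta$.

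**Lemma 1.** *The measures $\nu_C$ determine $\mathrm{ITE}(\cdot,\mathcal M)$ for every $\mathcal M$.*

**Proof:** They determine the law of $(\theta_z,t,y)$. By injectivity, conditioning on $\theta_z$ is the same as conditioning on $z$. By overlap, the function $\tau(\theta_z)=\mathbb E[y\mid\theta_z,t=1]-\mathbb E[y\mid\theta_z,t=0]$ is determined. Finally, $\mathrm{ITE}(x,\mathcal M)=\mathbb E[\tau(\theta_z)\mid x_{\mathcal M}]$, and the law of $x$ given $\theta_z$ is the same in all models. ∎

We have $\mathbb E[1_C(t,y)e^{s^\top x}]=\int e^{\theta(s)}d\nu_C$. So if two models have the same observed law, the signed measure $\nu=\nu_C-\nu'_C$ satisfies
$$\int e^{\theta(s)}\,d\nu(\theta)=0\quad\text{for all }s.\tag{3}$$
The measure $|\nu|$ has all exponential moments. Hence (3) holds for complex $s$ and can be differentiated under the integral. To prove identification, it suffices to deduce $\nu=0$.

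## 4 The Number of Modalities

Let $\kappa$ be the largest integer with $\kappa(\kappa+1)/2\le p$:
$$\kappa=\Big\lfloor\tfrac12\big(\sqrt{8p+1}-1\big)\Big\rfloor=\sqrt{2p}+O(1).$$

Our lower bounds have a strong form. We say that $m$ modalities *fail completely* in a class if it contains models with binary $y$ that share their prior, decoders and observed law, and whose ATEs take every value in $(-\frac12,\frac12)$. In our examples $(t,y)$ is uniform on $\{0,1\}^2$. For this law, Manski's bound [13] gives $[-\frac12,\frac12]$ without any proxies.

**Piecewise Linear Models.** Regularity gives an exact threshold.

**Theorem 1.** *Fix $r\ge1$. In the class of piecewise linear DMSEs in which every set of $r$ modalities is regular:*

1. *$m\ge2r+1$ modalities identify causal effects.*
2. *$m=2r$ modalities fail completely.*

Part 1 is proved in Appendix B. We use $r+1$ modalities to build a differential operator that removes unwanted linear pieces from (3). The other $r$ modalities then force what is left to vanish. Part 2 is proved in Section 5.2.

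The next lemma, proved in Appendix A, bounds $r$ from conditions on individual modalities.

**Lemma 2.** *Suppose that $\mathcal Z\subseteq\mathbb R^p$ and that all modalities have full rank.*

1. *Any $\kappa+1$ modalities are regular.*
2. *Any $\kappa$ modalities of full covariance rank are regular. This remains true if the terms $\dot\mu_j$ are deleted from (2).*
3. *Any two modalities with diagonal covariances are regular.*

**Linear Models.** As in [5], we distinguish identification with external information, where the decoders are known, from identification without it.

**Theorem 2.** *In the class of linear DMSEs with $\mathcal Z\subseteq\mathbb R^p$ in which every modality has full covariance rank:*

1. *If $1\le m<\kappa$, then $m$ modalities fail completely.*
2. *If $m\ge\kappa$, they identify causal effects when $\mathcal Z$ and the decoders are known.*
3. *If $m\ge\kappa+2$, they identify causal effects with no external information.*

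**Proof:** Part 1 is proved in Section 5.3 and part 3 in Appendix C. For part 2, the measure $\nu$ in (3) is carried by one affine subspace $\{c+\sum_au_ae_a:u\in\mathbb R^n\}$, where the $e_a\in\Theta$ are linearly independent. Put $\xi(s)=(e_1(s),\dots,e_n(s))$. Then (3) says that the Laplace transform of $\nu$ in the variable $u$ vanishes on the image of $\xi$. The transposed Jacobian of $\xi$ is the map (2). By Lemma 2 it has rank $n$ somewhere, so the image has interior. Hence $\nu=0$. ∎

**Corollary 3.** *For piecewise linear DMSEs with $\mathcal Z\subseteq\mathbb R^p$, $p\ge3$, the following bounds hold.*

| Decoders | Every modality has | Fail completely | Identify |
|---|---|---|---|
| piecewise linear | full mean rank | $2$ | $3$ |
| piecewise linear | full rank and diagonal covariance | $2$ | $5$ |
| piecewise linear | full rank | $\kappa-1$ | $2\kappa+3$ |
| linear | full covariance rank | $\kappa-1$ | $\kappa+2$ |
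| linear, known | full covariance rank | $\kappa-1$ | $\kappa$ |

**Proof:** A single modality of full mean rank is regular. With Lemma 2, the first three upper bounds are therefore Theorem 1 with $r=1$, $2$ and $\kappa+1$. The first two lower bounds are the case $r=1$ of Section 5.2, which has scalar modalities and $\mathcal Z\subset\mathbb R^2$. The other entries follow from Theorem 2. ∎

## 5 Counterexamples

### 5.1 Confounding That the Proxies Cannot See

**Lemma 3.** *Fix a prior and decoders. Suppose that there are functions $g_n(z)$ with $|g_n|\le1$, $\mathbb E[g_n\mid x]=0$, and $g_n^2\to1$ in probability. Then every value in $(-\frac12,\frac12)$ is the ATE of a model in which $(t,y)$ is uniform on $\{0,1\}^2$ and independent of $x$.*

**Proof:** Take $g=g_n$, $0<\alpha<1$ and $|\beta|<1-\alpha$, and set
$$\mathbb P(t,y\mid z)=\tfrac14\Big[1+g(z)\big(\alpha(2t-1)-\beta(2y-1)\big)\Big].$$
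These probabilities are positive, and their conditional expectations given $x$ equal $\frac14$. Moreover,
$$\mathbb E[y\mid z,t=1]=\frac12-\frac{\beta g}{2(1+\alpha g)},\qquad \mathbb E[y\mid z,t=0]=\frac12-\frac{\beta g}{2(1-\alpha g)}.$$
Thus $\mathrm{ATE}=\alpha\beta\,\mathbb E[g^2/(1-\alpha^2g^2)]$. As $\beta$ varies, this covers a symmetric open interval. Its half-length tends to $\alpha/(1+\alpha)$ as $n\to\infty$, and this tends to $\frac12$ as $\alpha\to1$. ∎

### 5.2 An Example With $2r$ Modalities

Choose $O\in SO(r)$ with all square minors nonzero. Such a matrix exists because $SO(r)$ is a connected analytic manifold and each minor is nonzero at some signed permutation matrix in it.

Let $z=(w,a)$, where $w\sim\mathcal N(0,I_r)$ and $a$ is independent and uniform on $\{\frac12,\frac23\}$. The two values of $a$ define the cells. With independent standard Gaussian vectors $\varepsilon,\varepsilon'$, define $2r$ scalar modalities by
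$$(x_1,\dots,x_r)=aw+\sqrt{1-a^2}\,\varepsilon,\qquad (x_{r+1},\dots,x_{2r})=\frac{Ow}{4a}+\sqrt{1-\frac1{16a^2}}\;\varepsilon'.$$
The variances determine $a$, and the means then determine $w$. Every $r$ modalities are regular, by the choice of $O$.

Given $a$, both halves of $x$ are standard Gaussian and their cross-covariance is $O/4$. Since $x$ is jointly Gaussian given $a$, it is independent of $a$. Lemma 3 applies with $g=\pm1$ according to the value of $a$. This proves Theorem 1(2). ∎

For $r=1$, the parameters of either modality alone determine $z$, and both modalities have full mean rank.

### 5.3 An Example With Fewer Than $\kappa$ Modalities

**Lemma 4.** *Consider a linear DMSE with $z$ uniform on a cube in $\mathbb R^p$. If the set of all modalities is not regular, then the hypothesis of Lemma 3 holds.*

**Proof:** Write $\theta_z(s)=c(s)+z^\top\xi(s)$. The Jacobian of the polynomial map $\xi$ has rank less than $p$ everywhere. By the Jacobian criterion, a nonzero real polynomial $P$ satisfies $P(\xi(s))\equiv0$. Let $k$ be its degree and $P_k$ its top homogeneous part. Choose a real $\omega$ with $P_k(\omega)\ne0$.

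Fix $\epsilon>0$. Let $h$ be a smooth periodic function of mean zero with $|h|\le1-\epsilon$, where equality holds on all but a fraction $\epsilon$ of the period. Let $H$ be periodic with $H^{(k)}=h$. Let $0\le\chi\le1$ be smooth, supported inside the cube, and equal to one on a set of probability at least $1-\epsilon$. Define
$$g(z)=\frac{P(-\partial)\big[\chi(z)H(\lambda\omega^\top z)\big]}{(-\lambda)^kP_k(\omega)}=\chi(z)\,h(\lambda\omega^\top z)+O(1/\lambda).$$
The error is uniform in $z$, and $\lambda\omega^\top z$ equidistributes modulo the period as $\lambda\to\infty$. So for large $\lambda$ we have $|g|\le1$ everywhere, and $|g|\ge1-2\epsilon$ with probability at least $1-3\epsilon$.

Integration by parts shows that $\int g(z)e^{z^\top\xi(s)}dz$ is a multiple of $P(\xi(s))=0$. Hence $\mathbb E[ge^{s^\top x}]=0$ for all $s$, which gives $\mathbb E[g\mid x]=0$. Now let $\epsilon\to0$. ∎

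**Proof of Theorem 2(1):** Let $z$ be uniform on $[-\frac1{2\kappa},\frac1{2\kappa}]^p$. Arrange its first $\kappa(\kappa+1)/2$ coordinates as a symmetric $\kappa\times\kappa$ matrix $S$, and the others as a diagonal matrix $D$. Give every modality mean zero and covariance $I+\mathrm{diag}(S,D)$. This matrix is positive definite, and every modality has full covariance rank.

Let $m<\kappa$. For any $s_1,\dots,s_m$, some nonzero $b\in\mathbb R^\kappa$ is orthogonal to the first $\kappa$ coordinates of every $s_j$. The direction $(S,D)=(bb^\top,0)$ lies in the kernel of (2). Lemmas 4 and 3 apply. ∎

A uniform vector is a smooth injective image of a standard Gaussian one. So this lower bound also holds for the prior $\mathcal N(0,I_p)$ used in [5], with smooth decoders.

**Three Modalities.** Theorem 2 rules out three modalities once $p\ge10$. If the means may vary too, three full-rank modalities already fail completely at $p=9$. Let each be $\mathcal N(\mu,\Sigma)$ in $\mathbb R^3$, with $z=(\mu,\Sigma)$ uniform on a small cube around $(0,I)$. Any $s_1,s_2,s_3$ lie on a plane $b^\top s+c=0$, and the direction $(cb,bb^\top)$ lies in the kernel of (2).

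## 6 Related Work

**Proxy Variables.** Theorem 2 of [5] builds on Kuroki and Pearl [12]. Nonparametric identification from two proxies [14], and recovery of the latent law from three [7, 8], assume completeness or injectivity of conditional-law operators. Vollmer et al. [18] prove completeness for a known injective decoder with independent additive noise. Section 5 shows that injective decoders do not give completeness when the noise depends on the confounder. Our upper bounds use only ranks of finite matrices.

The count $2r+1$ is familiar from Anderson and Rubin's condition for factor analysis [2], and grouping views is standard in applications of Kruskal's theorem [1, 11]. Theorem 1 obtains this count for unions of linear pieces along which the covariances also vary. Section 5.2 turns the classical scaling ambiguity of two-view factor models into a hidden confounder.

**Deep Latent Variable Models.** Khemakhem et al. [9] and Kivva et al. [10] prove identifiability of deep generative models, the latter for piecewise affine decoders. Both use additive noise that is independent of the latent variable.

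**Gaussian Mixtures.** Mixtures over both mean and variance are not identifiable in general [17]. Bruni and Koch [4] study continuous mixtures with unknown mean and covariance functions. Nguyen and Nguyen [15] characterize the null space of the Gaussian location–scale mixing operator and give geometric criteria on the support. These are the closest works on equation (3). To our knowledge, they do not bound the number of conditionally independent blocks in terms of the latent dimension. The degeneracy used in Section 5.3 is the classical singularity of a scatter matrix with fewer samples than dimensions. Theorem 2 shows that, in its class, distinct and unknown decoders of any size cost at most two more modalities than this example.

## 7 Discussion

**Remaining Gaps.** For piecewise linear decoders of full rank, our bounds differ asymptotically by a factor of two. We do not know the correct constant. We also leave open the exact number between $3$ and $5$ for diagonal covariances, and between $\kappa$ and $\kappa+2$ in Theorem 2.

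**Scope.** The bounds are worst-case statements about population laws and give no sample sizes. The upper bounds do not cover curved decoders, such as networks that output log-variances. The example of Section 5.2 uses a binary latent coordinate. The linear theorem of [5] allows non-Gaussian additive noise, so our results do not contain it.

## 8 Conclusion

For Gaussian modalities with piecewise linear decoders, three is the exact number of proxies needed when the means have full rank. When the rank may come from unrestricted covariance matrices, the worst-case number grows as the square root of the confounder's dimension. With too few modalities, a model can match the observed law exactly, with the correct prior and decoders, and still give the wrong sign for the effect.

## Appendix A: Regular Sets of Modalities

We prove Lemma 2. The perturbation step below goes back to Flanders [6] and is standard for locally linearly dependent operators [3]. Fix a cell. We add one modality at a time and track the kernel of (2).

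**Part 1.** Let the current kernel $V'$ have dimension $n$, and drop the index of the next modality. Choose $s$ to maximize the rank $\rho$ of $v\mapsto\dot\mu(v)+\dot\Sigma(v)s$ on $V'$. Let $N$ be the kernel and $T$ the image of this map.

We claim that $\dot\Sigma(v)h\in T$ for all $v\in N$ and all $h$. Otherwise, take $v_1,\dots,v_\rho$ whose images form a basis of $T$. At the point $s+\epsilon h$, the images of $v_1,\dots,v_\rho,v/\epsilon$ converge to $\rho+1$ independent vectors as $\epsilon\to0$. This contradicts maximality.

So for $v\in N$, the matrix $\dot\Sigma(v)$ is symmetric with range in $T$. It determines $\dot\mu(v)=-\dot\Sigma(v)s$, and hence $v$. Therefore
$$\dim N=n-\rho\le\rho(\rho+1)/2.$$
If $n\le k(k+1)/2$, it follows that $\dim N\le k(k-1)/2$: use the equality when $\rho\ge k$ and the inequality when $\rho<k$. Starting from $k=\kappa+1$, the kernel is zero after $\kappa+1$ steps.

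**Part 2.** Delete the means and suppose $n>0$. Choose $s$ of maximal rank such that also $s^\top\dot\Sigma(v)s\ne0$ for some $v\in V'$. Both conditions are generic. Then $T\cap s^\perp$ has dimension $\rho-1$, and it contains the range of $\dot\Sigma(v)$ for every $v\in N$. Hence $\dim N=n-\rho\le\rho(\rho-1)/2$.

For $k\ge1$, the bound $n<(k+1)(k+2)/2$ now gives $\dim N<k(k+1)/2$: use the equality when $\rho>k$ and the inequality otherwise. Starting from $k=\kappa$, the kernel is zero after $\kappa$ steps. To restore the means, replace $s$ by $\lambda s$ with $\lambda$ large.

**Part 3.** For each scalar coordinate $a$ of the two modalities, let $W_a\subseteq V^*$ be spanned by the linear parts $\dot\mu_a,\dot\sigma_a$ of its mean and variance. Rado's theorem [16] says that the largest dimension spanned by one vector from each $W_a$ is
$$\min_I\Big(\dim\sum_{a\in I}W_a+|I^c|\Big).$$
For any $I$, one of the two modalities has at most $|I^c|/2$ coordinates outside $I$. Its spaces $W_a$ together span $V^*$, and each has dimension at most two. So $\dim\sum_{a\in I}W_a\ge\dim V-|I^c|$.

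Thus some vectors $\alpha_a\dot\mu_a+\beta_a\dot\sigma_a$ span $V^*$. After a small perturbation all $\alpha_a\ne0$, and we take $s_a=\beta_a/\alpha_a$. ∎

## Appendix B: Identifiability in Piecewise Linear Models

A *flat* is an affine subspace $c+E$ of $\Theta$ or of some $\Theta_A$. It is *$r$-regular* if, for every set $J$ of $r$ of the modalities involved, the map $e\mapsto\nabla e_J(s_J)$ is injective on $E$ for generic $s_J$. Subflats inherit this property. Projection onto any $r$ or more modalities is injective on such a flat and preserves the property.

### B.1 Separating a Point From Finitely Many Flats

**Lemma 5.** *Let $|A|=r+1$. Let $\Pi_1,\dots,\Pi_k\subseteq\Theta_A$ be $r$-regular flats, and let $\theta^0\in\Theta_A$ lie in none of them. There is a linear differential operator $D$ in $s_A$, with rational coefficients, such that $De^{\theta^0}=e^{\theta^0}$ and $De^{\theta}=0$ for all $\theta\in\bigcup_i\Pi_i$.*

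**Proof:** Start with the identity operator and treat one flat at a time. Suppose that $D$ annihilates the earlier flats and that $De^{\theta^0}=\rho_0e^{\theta^0}$, where $\rho_0$ is a nonzero rational function. Let the next flat be $c+E$. Choose a basis $e_1,\dots,e_n$ of $E$ and put $v=\theta^0-c\notin E$.

*The gradients of $v,e_1,\dots,e_n$ are generically independent.* Those of the $e_a$ are independent by regularity. Suppose that $\nabla v=\sum_ab_a(s)\nabla e_a$ with rational $b_a$. For each $j\in A$, the blocks in $A\setminus\{j\}$ already determine $b$, and they do not involve $s_j$. So $b$ is constant. The polynomials have no constant terms, so $v\in E$, a contradiction.

Extend $(v,e_1,\dots,e_n)$ by coordinate functions to a polynomial map with generically invertible Jacobian. Let $X=\partial/\partial v$ in these local coordinates. This vector field has rational coefficients and satisfies $Xv=1$ and $Xe_a=0$. Its generic integral curves are algebraic, and along them every rational function of $s$ is an algebraic function of $v$.

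For $\theta\in c+E$ we can write
$$De^\theta=\sum_{l=1}^Lp_l(\theta)\rho_l(s)\,e^\theta,$$
with polynomials $p_l$ and nonzero rational functions $\rho_l$. If $L\ge1$, set
$$Y=X-X(c)-X(\rho_1)/\rho_1.$$
For $\theta\in c+E$ we have $Y(\rho_le^\theta)=\rho_1X(\rho_l/\rho_1)e^\theta$. So $YD$ has an expansion of the same kind with fewer terms. It still annihilates the earlier flats.

Also, $YDe^{\theta^0}=\rho_1e^{c}\,X(e^v\rho_0/\rho_1)$ is a rational multiple of $e^{\theta^0}$. If it were zero, then $e^v$ would be a constant multiple of $\rho_1/\rho_0$ along a generic integral curve. This is impossible because $e^v$ is not algebraic in $v$.

Repeat until no terms remain. After the last flat, divide $D$ by the resulting $\rho_0$. ∎

### B.2 Uniqueness of the Mixing Measure

**Proposition 6.** *Let $m\ge2r+1$. Let $\nu$ be a finite signed measure with all exponential moments, carried by finitely many $r$-regular flats in $\Theta$. If (3) holds, then $\nu=0$.*

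Applied to the flats spanned by the images of the cells of two models, this gives Theorem 1(1) by Lemma 1.

**Proof:** Split the modalities into sets $A$ and $B$ with $|A|=r+1$ and $|B|\ge r$. Close the given family $\mathcal P$ of flats under nonempty intersections. Let $\mathcal Q$ consist of all nonempty intersections of the projections $P_A$, $P\in\mathcal P$.

For $\Pi\in\mathcal Q$, let $\Pi^\circ$ be the set of points for which $\Pi$ is the smallest containing member of $\mathcal Q$. These sets partition $\bigcup\mathcal Q$. Each $\Pi^\circ$ is relatively open in $\Pi$, and
$$\text{every member of $\mathcal Q$ that meets $\Pi^\circ$ contains $\Pi$.}\tag{4}$$

Call $\Pi$ *active* if $|\nu|\{\theta:\theta_A\in\Pi^\circ\}>0$. Suppose $\nu\ne0$, and choose an active $\Pi$ that is maximal under inclusion. Fix any $\theta^0\in\Pi^\circ$. We show that $\nu$ vanishes over a neighborhood of $\theta^0$ in $\Pi$. Countably many such neighborhoods cover $\Pi^\circ$, so this contradicts activity.

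**Step 1: Removing the other flats.** By (4) and maximality, no other active flat contains $\theta^0$. Take $D$ from Lemma 5 for those flats, and write $De^{\theta_A}=w(s_A,\theta_A)e^{\theta_A}$. Here $w$ is a polynomial in $\theta_A$ with coefficients rational in $s_A$, and $w(\cdot,\theta^0)=1$.

Parameterize $\Pi$ by $\theta_A=\theta^0+\sum_{a=1}^nu_ae_a$, and put $\xi(s_A)=(e_a(s_A))_a$. Apply $D$ to (3) and divide by $e^{\theta^0(s_A)}$. Away from the poles of $D$, we obtain
$$\int_{\theta_A\in\Pi^\circ}w(s_A,u)\,e^{u^\top\xi(s_A)+\theta_B(s_B)}\,d\nu=0.\tag{5}$$

**Step 2: Obtaining polynomial weights.** By regularity, $\xi$ is a submersion at some point that is not a pole. Choose an $n$-dimensional complex affine space $L$ through that point on which $\xi$ is locally invertible. For generic $\eta\in\mathbb C^n$, the set $L\cap\xi^{-1}(\eta)$ has a fixed finite size $N\ge1$ and avoids the poles.

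Sum (5) over this set. The sum of a rational function over the fiber is its field trace, which is rational in $\eta$. At $u=0$ the summed weight equals $N$. Clearing denominators gives a polynomial
$$R(\eta,u)=\sum_\gamma\eta^\gamma a_\gamma(u),\qquad R(\cdot,0)\not\equiv0,$$
such that
$$\int_{\theta_A\in\Pi^\circ}R(\eta,u)\,e^{u^\top\eta+\theta_B(s_B)}\,d\nu=0.\tag{6}$$
By continuity this holds for all $\eta$. When $n=0$, we simply have $R=1$.

**Step 3: Separating the pieces above $\Pi$.** If $P\in\mathcal P$ and $P_A$ meets $\Pi^\circ$, then $P_A\supseteq\Pi$ by (4). The part of $P$ above $\Pi$ is then the graph of an affine map $\mathbb R^n\to\Theta_B$. List the distinct maps that arise as $f_1,\dots,f_k$, and write
$$f_i(u)(s_B)=f_i(0)(s_B)+u^\top\zeta_i(s_B).$$
Their graphs are disjoint above $\Pi^\circ$. Indeed, if the graphs from $P$ and $P'$ meet there, then $(P\cap P')_A\supseteq\Pi$ by (4), and the graphs coincide. Let $\nu_i$ be the restriction of $\nu$ to the $i$th graph above $\Pi^\circ$, viewed as a measure in $u$.

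Take $\eta$ imaginary and $s_B$ real in (6). Uniqueness of Fourier transforms gives an identity of distributions in $u$:
$$\sum_ie^{f_i(u)(s_B)}h_i(s_B)=0,\qquad h_i(s_B)=\sum_\gamma\big(-\partial_u-\zeta_i(s_B)\big)^\gamma(a_\gamma\nu_i).\tag{7}$$
Expand $h_i(s_B)=\sum_\beta s_B^\beta h_{i\beta}$. This is a finite sum with distributions as coefficients.

The $f_i(0)$ are distinct polynomials without constant terms. So the functions $s_B^\beta e^{f_i(0)(s_B)}$ are linearly independent. (To see this, divide a relation by one exponential, differentiate in a generic direction until its polynomial factor disappears, and use induction.)

We can therefore choose finitely many real points $s_B$ at which the square evaluation matrix of the functions $s_B^\beta e^{f_i(u)(s_B)}$ in (7) is invertible at $u=0$. Its inverse is smooth on a neighborhood $U$ of $0$. Multiplying (7) by this inverse shows that every $h_{i\beta}$ vanishes on $U$.

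**Step 4: Using the remaining modalities.** Since $|B|\ge r$, regularity implies that the image of $\zeta_i$ has interior. The identity $h_i(s_B)=0$ is polynomial in $\zeta_i(s_B)$, so
$$\sum_\gamma(-\partial_u-\zeta)^\gamma(a_\gamma\nu_i)=0\quad\text{on $U$, for all }\zeta\in\mathbb R^n.$$
Compare coefficients of $\zeta$, starting from the highest degree. This gives $a_\gamma\nu_i=0$ on $U$ for every $\gamma$. Some $a_\gamma(0)$ is nonzero, so every $\nu_i$ vanishes near $0$. ∎

## Appendix C: Linear Models Without External Information

We prove Theorem 2(3). Let two models have the same observed law. Let $\nu,\nu'$ be their laws of $\theta_z$, carried by the decoder flats $c+E$ and $c'+E'$. It suffices to show that $\nu$ is carried by $c'+E'$. Every $\nu_C-\nu'_C$ is then carried by one regular flat, and the proof of Theorem 2(2) applies.

Translate both measures by $-c'$, so that $c'=0$. Their transforms remain equal. We complexify all vector spaces. We write $\Sigma(e)$ for the block-diagonal covariance part of $e\in\Theta$.

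**The Tilted Mean.** Write points of $c+E$ as $c+\sum_{a=1}^nu_ae_a$, and put $\xi(s)=(e_a(s))_a$. Define
$$F(\eta)=\int e^{u^\top\eta}d\nu,\qquad\bar\theta_\eta=\frac1{F(\eta)}\int\theta\,e^{u^\top\eta}d\nu.$$
Take the logarithmic gradient of $\int e^{\theta(s)}d\nu=\int e^{\theta(s)}d\nu'$. This gives
$$\nabla\bar\theta_\eta(s)\in\{\nabla e(s):e\in E'\}\quad\text{whenever }\xi(s)=\eta\text{ and }F(\eta)\ne0.\tag{8}$$

Suppose that $\nu$ is not carried by $E'$. Then some linear functional $\ell$ vanishes on $E'$ and satisfies $\ell\nu\ne0$. The Laplace transform of $\ell\nu$ is a nonzero entire function. So on a dense set of $\eta$ we have $F(\eta)\ne0$ and $\bar\theta_\eta\notin E'$.

**Passing to Large Frequencies.** Let $q$ be the quadratic part of $\xi$. Let $B$ be any set of $m-2\ge\kappa$ modalities. By Lemma 2(2), for generic $s$ supported on $B$,
$$e\mapsto\Sigma(e)s\quad\text{is injective on $E$ and on $E'$.}\tag{9}$$
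At these points $q$ is a submersion in the variables $s_B$, so their image contains a dense Zariski-open set. Hence there is a single $\eta^0$ such that every $B$ supports a point $s^B$ that satisfies (9) and $q(s^B)=\eta^0$.

Choose $\lambda_k\to\infty$ and $\eta_k$ in the dense set above with $\eta_k/\lambda_k^2\to\eta^0$. Subtract an element of $E'$ from $\bar\theta_{\eta_k}$ so that the covariance part of the difference is Hermitian-orthogonal to $\Sigma(E')$. Call the mean and covariance parts of this nonzero difference $a_k$ and $S_k$. Normalize $(a_k/\lambda_k,S_k)$ to unit length and pass to a convergent subsequence. Its limit satisfies
$$(a,S)\ne0,\qquad S\perp\Sigma(E').$$

We claim that
$$a+Ss\in\Sigma(E')s\quad\text{whenever $q(s)=\eta^0$ and (9) holds at $s$.}\tag{10}$$
The maps $\xi(\lambda\,\cdot)/\lambda^2$ equal $q$ plus $1/\lambda$ times a fixed linear map, and $q$ is a submersion at $s$. The implicit function theorem gives points $s^{(k)}\to s$ with $\xi(\lambda_ks^{(k)})=\eta_k$. Apply (8) at $\lambda_ks^{(k)}$ and divide by $\lambda_k$:
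$$a_k/\lambda_k+S_ks^{(k)}\in\big\{\nabla e(\lambda_ks^{(k)})/\lambda_k:e\in E'\big\}.$$
By (9), the subspaces on the right converge to $\Sigma(E')s$. Normalizing and taking limits proves (10).

**Using the Two Extra Modalities.** Fix $j\ne1$, and let $B$ be the complement of $\{1,j\}$. Take arbitrary vectors $h_1,h_j$. By the implicit function theorem, there is a curve $s(\epsilon)\to s^B$ with $q(s(\epsilon))=\eta^0$ and $s_i(\epsilon)=\epsilon h_i$ for $i\in\{1,j\}$. For small $\epsilon$, (10) gives
$$a+Ss(\epsilon)=S'(\epsilon)s(\epsilon),\qquad S'(\epsilon)\in\Sigma(E').$$
By (9) at $s^B$, the blocks in $B$ determine $S'(\epsilon)$. They also show that it converges to a limit $S^{(j)}\in\Sigma(E')$ that does not depend on $h_1,h_j$. The other two blocks read
$$a_i+\epsilon S_ih_i=\epsilon S'_i(\epsilon)h_i,\qquad i\in\{1,j\},$$
where the subscript $i$ denotes the block of modality $i$. Letting $\epsilon\to0$ gives $a_i=0$. Dividing by $\epsilon$ and taking the limit then gives $S_i=S^{(j)}_i$.

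All the $S^{(j)}$ thus have the same first block. Modality 1 has full covariance rank, so they are all equal, and therefore equal to $S$. Hence $S\in\Sigma(E')$, which forces $S=0$. We also have $a=0$. This contradicts $(a,S)\ne0$. ∎
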